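\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gft}{\mathsf{GFT}}
\newcommand{\rev}{\mathsf{Rev}}
\newcommand{\optF}{\mathsf{Opt}^{\mathrm F}}
\newcommand{\optD}{\mathsf{Opt}^{\mathrm D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

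\title{Regret Minimization in Bilateral Trade\\ With Traders Who Lie After Seeing the Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated bilateral trade with one-bit feedback and global budget balance when traders may answer untruthfully after seeing the posted prices. A perturbation of the market that is chosen without seeing the prices is known to cost at most its size, up to a logarithm. We show that lies are polynomially more expensive, and we determine their cost up to logarithmic factors. It depends on the number $k$ of prices that a trader sees.
For i.i.d.\ valuations with bounded joint density and a known bound $N\le T$ on the number of lies, the minimax regret is $\tilde\Theta(T^{3/4}+\sqrt{NT})$ if traders see only their own price ($k=1$), and $\tilde\Theta(T^{3/4}+N^{1/3}T^{2/3})$ if they see both ($k=2$).
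For unknown $N$ we find the whole trade-off. For every $R\in[T^{3/4},T]$, one algorithm that knows neither $N$ nor $k$ has regret $\tO(R+T(N/R)^{1/k})$, and no algorithm with regret $R$ on truthful markets can improve the second term for any $N\le R$. We obtain equally tight bounds when each lie is weighted by the distance between the price and the liar's valuation.
The upper bounds hold against the best budget-balanced distribution over prices, and an additional oblivious perturbation of size $C$ costs $\cO(C\log T)$. The bounds in terms of $N$ also hold against the best fixed price for arbitrary oblivious valuations.
\end{abstract}

\section{Introduction}

In bilateral trade, an intermediary tries to move a good from a seller to a buyer, each of whom has a private valuation for it \citep{ms83}. \citet{cesa21} turned this into an online learning problem. In round $t\in[T]$, a seller with valuation $s_t$ and a buyer with valuation $b_t$ arrive. The learner offers to pay $p_t$ to the seller and asks $q_t$ from the buyer. It sees only the bit $Z_t$ that tells whether both accepted, and it wants to maximize the Gain from Trade (GFT)
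\[
\sum_{t=1}^T (b_t-s_t)Z_t .
\]

Under Global Budget Balance (GBB), introduced by \citet{bernasconi24}, the learner may subsidize trades out of its earlier profits. Regret $\tO(T^{3/4})$ against the best fixed price is then possible for adversarial valuations, and this rate is optimal \citep{chen25}. The best budget-balanced distribution over price pairs is a stronger benchmark. It is out of reach for adversarial valuations \citep{bernasconi24}, but can be learned at the same rate in smooth i.i.d.\ markets \citep{stronger26}. \citet{perturbed26} connected the two cases. If an oblivious adversary perturbs a smooth market by a total amount $C$, their algorithm has regret $\tO(T^{3/4})+\cO(C\log T)$ against the distributional benchmark, and it keeps the worst-case guarantee against fixed prices.

That adversary must spend its budget without knowing the prices. A trader, however, always sees a price before answering. A buyer who wants to mislead the platform can save each false answer for a round in which it matters. This is a particular danger in bilateral trade, because the learner never observes its GFT and has to infer it from a small number of exploratory offers. We therefore ask:
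\begin{center}
\emph{How much gain from trade is lost when traders can lie after seeing the prices,\\ and does it matter whether they see each other's price?}
\end{center}

\subsection{Our Results and Techniques}

A \emph{lie} is an accept/reject answer that disagrees with the trader's valuation. Its \emph{size} is the distance between that valuation and the price, which is what the liar loses if the other side accepts. Prices are \emph{private} ($k=1$) if each trader sees only their own price before answering, and \emph{public} ($k=2$) if they see both.

Our results identify one threshold. Consider smooth i.i.d.\ markets, and a learner that is willing to suffer regret $R\ge T^{3/4}$ when everybody is truthful. Then, up to logarithmic factors,
\[
\text{the number of lies it can withstand while losing at most $\eps T\ge R$ is}\quad R\,\eps^{k}.
\]
For each $R$, one algorithm attains this for all $\eps$ and both values of $k$, even if it also faces any number of lies of size less than $\eps$ (Theorem~\ref{thm:upper}). Conversely, against any GBB algorithm with truthful regret $R$, a buyer can cause regret $\Omega(\eps T)$ by declining $\cO(R\eps^k)$ offers, each worth at most $2\eps$ (Theorem~\ref{thm:lower}). The algorithm also handles perturbed markets. With $R=T^{3/4}$ and no lies, its guarantee is the main theorem of \citet{perturbed26}.

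Table~\ref{tab} lists the resulting rates. Two consequences stand out. First, no bound of the form $\tO(T^{3/4}+N)$ is possible for $N$ lies: $\tO(T^{3/4})$ lies force linear regret on every algorithm with the optimal truthful rate. Second, keeping each offer confidential has polynomial value. At the rate $T^{3/4}$, a learner can absorb $\sqrt T$ lies with private prices, but only $T^{1/4}$ with public prices.

\begin{table}[t]
\centering
\caption{Regret against the distributional benchmark in smooth markets, up to logarithmic factors. The first row is the upper bound of \citet{perturbed26}. The other rows are new and tight (Corollary~\ref{cor}). In the last column, $R\ge T^{3/4}$ is the regret allowed on truthful markets and $N,W\le R$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
\textbf{Prices seen} & \textbf{Budget} & \textbf{Known budget} & \textbf{Unknown budget}\\
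\midrule
none & total variation $C$ & $T^{3/4}+C$ & $T^{3/4}+C$\\
\midrule
own price & $N$ lies & $T^{3/4}+N^{1/2}T^{1/2}$ & $R+T\,(N/R)$\\
both prices & $N$ lies & $T^{3/4}+N^{1/3}T^{2/3}$ & $R+T\,(N/R)^{1/2}$\\
own price & lies of total size $W$ & $T^{3/4}+W^{1/3}T^{2/3}$ & $R+T\,(W/R)^{1/2}$\\
both prices & lies of total size $W$ & $T^{3/4}+W^{1/4}T^{3/4}$ & $R+T\,(W/R)^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Why Does the Second Price Matter?}
To measure the GFT at a buyer price $q$, the learner pairs $q$ with an unusual seller price. With public prices, the buyer recognizes these few rounds and lies only there. With private prices, they look to the buyer like ordinary rounds at price $q$. The seller can recognize them, but does not know which $q$ is being tested. Our algorithm exploits this by drawing the price under test, in half of its exploratory rounds, from the distribution that it uses for trading.

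\paragraph{Adapting to an Unknown Number of Lies}
Lies are most harmful at prices that are rarely posted. We give each price an allowance of lies and add a bounded bonus that dominates whatever bias those lies could cause. Prices on coarser grids receive larger allowances. As the number of lies grows, the learner loses its guarantee on the finest grids and keeps it on the coarser ones. It never has to estimate that number.

\paragraph{Relation to Bandits With Corruptions}
Adversaries that see the action are called strong in the bandit literature. For stochastic Lipschitz bandits in dimension $d$, \citet{kang23} show that a known budget $N$ costs $N^{1/(d+1)}T^{d/(d+1)}$. They also show that an unknown budget of the order of the clean regret can force linear regret. Their algorithms need bandit feedback and have no budget constraint, and their hard instances are not markets, so neither bound transfers to our problem. Our exponents are theirs with $d=k$, although the action space is always two-dimensional and our lower bounds use the one-dimensional fixed-price benchmark. Canceling bias with a bonus is an idea of \citet{lee20}, used for corruptions by \citet{liu24}; see also \citet{yang20}. Further work is discussed in Appendix~\ref{app:related}.

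\section{Preliminaries}

There are $T\ge2$ rounds. The valuations $(s_t,b_t)\in[0,1]^2$ are drawn independently across rounds from distributions $\cL_1,\dots,\cL_T$ fixed in advance. Point masses are allowed. For a pair of prices $a=(p,q)\in[0,1]^2$, the truthful outcome, GFT and revenue are
\[
z^\circ_t(a):=\I(s_t\le p,\ b_t\ge q),\qquad \gft_t(a):=(b_t-s_t)z^\circ_t(a),\qquad \rev_t(a):=(q-p)z^\circ_t(a).
\]
We write $\gft_\cP(a)$ and $\rev_\cP(a)$ for their means when the valuations have law $\cP$.

\paragraph{Learning Protocol}
In round $t$, the valuations are drawn and the traders choose measurable \emph{answer rules} $z^{\rm s}_t,z^{\rm b}_t:[0,1]^2\to\{0,1\}$. The rules may depend on the algorithm, the distributions, all earlier rounds, both current valuations and shared randomness, but not on future draws. The learner, who sees neither valuations nor rules, then posts $a_t=(p_t,q_t)$ using fresh randomness. Let $z_t:=z_t^{\rm s}z_t^{\rm b}$. The outcome, realized GFT and realized revenue are
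\[
Z_t:=z_t(a_t),\qquad G_t:=(b_t-s_t)Z_t,\qquad r_t:=(q_t-p_t)Z_t .
\]
With public prices ($k=2$) the rules are unrestricted. With private prices ($k=1$), $z^{\rm s}_t(p,q)$ depends only on $p$ and $z^{\rm b}_t(p,q)$ only on $q$. We write $\E_t$ for the expectation given the earlier rounds and the valuations and rules of round $t$.

\paragraph{Feedback and Budget Balance}
The learner observes only $Z_t$. It is GBB if $\sum_{t=1}^T r_t\ge0$ almost surely, for all valuations and rules.

\paragraph{Lies}
The seller lies in round $t$ if $z^{\rm s}_t(a_t)\ne\I(s_t\le p_t)$, and this lie has size $|s_t-p_t|$. The buyer lies if $z^{\rm b}_t(a_t)\ne\I(b_t\ge q_t)$, with size $|b_t-q_t|$. A lie counts whether or not it changes the outcome. Let $N(\delta)$ be the number of lies of size at least $\delta$, and let $N:=N(0)$. For $\beta\in[0,1]$, let $W_\beta$ be the sum of the $\beta$-th powers of the sizes of all lies. Thus $W_0=N$, and $W_1$ is their total size.

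\paragraph{Baselines}
Both benchmarks are evaluated with truthful traders:
\[
\optF:=\sup_{x\in[0,1]}\sum_{t=1}^T\gft_t(x,x),\qquad
\optD:=\sup_{\pi}\Big\{\sum_{t=1}^T\E_{a\sim\pi}\gft_{\cL_t}(a)\ :\ \sum_{t=1}^T\E_{a\sim\pi}\rev_{\cL_t}(a)\ge0\Big\},
\]
where $\pi$ ranges over the distributions on $[0,1]^2$.

\paragraph{Environment}
A distribution is \emph{$\sigma$-smooth} if it has a density bounded by $1/\sigma$. As in \citet{perturbed26}, guarantees against $\optD$ refer to an unknown $\sigma$-smooth $\cP$ and to the perturbation $C:=\sum_t\|\cL_t-\cP\|_{\rm TV}$. The market is i.i.d.\ if $C=0$. Without smoothness, $\optD$ is unlearnable even in truthful i.i.d.\ markets \citep{stronger26}.

\section{Main Results and Proof Plan}

Throughout, $\tO$ hides absolute constants and powers of $\log T$.

\begin{theorem}\label{thm:upper}
For every $R\in[T^{3/4},T]$ there is a GBB algorithm, depending only on $T$ and $R$, with the following property. Let the traders see $k\in\{1,2\}$ prices. With probability $1-\cO(1/T)$, for all $\eps\in(0,1]$:
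\begin{enumerate}
\item[(i)] if $\cP$ is $\sigma$-smooth and $N(\eps)\le R\eps^k$, then
$\ \optD-\sum_t G_t\le \tO\big((R+\eps T)/\sigma\big)+\cO(C\log T)$;
\item[(ii)] for arbitrary $\cL_1,\dots,\cL_T$, if $N\le R\eps^k$, then
$\ \optF-\sum_t G_t\le \tO(R+\eps T)$.
\end{enumerate}
\end{theorem}

In an i.i.d.\ market $\cP$, call $T\sup_x\gft_\cP(x,x)-\E\sum_tG_t$ the \emph{pseudo-regret}. It is at most the expected regret against either benchmark, so the next theorem applies to both.

\begin{theorem}\label{thm:lower}
There are absolute constants $A,\eps_0>0$ such that the following holds. Suppose that a GBB algorithm has pseudo-regret at most $R$, where $R\ge1$, in every $\frac1{10}$-smooth i.i.d.\ market with truthful traders. Then $R=\Omega(T^{3/4})$. Moreover, for every $k\in\{1,2\}$ and $\eps\in(0,\eps_0]$, its pseudo-regret is at least $\eps T/100$ in some $\frac1{10}$-smooth i.i.d.\ market where the seller is truthful and the buyer sees $k$ prices and tells at most $AR\eps^k$ lies. Each lie is a rejection of size at most $2\eps$, and the buyer does not use the seller's valuation.
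\end{theorem}

The bound $R=\Omega(T^{3/4})$ is due to \citet{chen25}. We include its short derivation for our instances.

\begin{corollary}\label{cor}
Fix $k\in\{1,2\}$, $\beta\in[0,1]$ and a constant $\sigma\le1/10$. Consider GBB algorithms in $\sigma$-smooth i.i.d.\ markets, and their expected regret against either benchmark when $W_\beta\le W$ almost surely.
\begin{enumerate}
\item[(i)] For $R\in[T^{3/4},T]$, the algorithm of Theorem~\ref{thm:upper} has regret $\tO\big(R+T(W/R)^{1/(k+\beta)}\big)$ for all $W$. Every algorithm with regret at most $R$ on truthful markets has worst-case regret $\Omega\big(T(W/R)^{1/(k+\beta)}\big)$ for all $W\le R$.
\item[(ii)] If $W\le T$ is known, the minimax regret is $\tilde\Theta\big(T^{3/4}+T(W/T)^{1/(k+\beta+1)}\big)$.
\end{enumerate}
For $\beta=0$, both statements also hold against $\optF$ over all sequences $\cL_1,\dots,\cL_T$.
\end{corollary}

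The hard markets have correlated valuations, and we do not determine the rates for independent ones. Traders are worst-case subject to their budget; we make no claim about equilibria.

Section~\ref{sec:grid} introduces the grids. Section~\ref{sec:pd} gives the main algorithm and Section~\ref{sec:primal} its two learning procedures. Section~\ref{sec:together} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. The proofs of the auxiliary results and of the corollary are in the appendix.

\section{From Continuous Prices to a Hierarchy of Grids}\label{sec:grid}

Let $K=2^J$ be the largest power of two with $K\le T/R$. Then
\begin{equation}\label{eq:K}
K\le T^{1/4},\qquad K^3\le R,\qquad R\le T/K\le 2R .
\end{equation}
A \emph{scale} is a number $\eps\in\{1,1/2,\dots,1/K\}$. Every scale satisfies $R\le T/K\le\eps T$. Let $\Gamma_\eps$ be the set of multiples of $\eps$ in $[0,1]$, and let $\cG_\eps:=\Gamma_\eps^2$. We drop the subscript when $\eps=1/K$.

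The \emph{weight} $w(x)$ of $x\in\Gamma$ is the largest scale $\eps$ with $x\in\Gamma_\eps$. Each scale other than $1$ contributes total weight $1/2$, so
\[
\Lambda:=\sum_{x\in\Gamma}w(x)=2+J/2\le 2K.
\]
Set $M:=8(J+1)$. The next lemma says that GFT can be converted into revenue on every grid. It is a pointwise form of two arguments of \citet{bernasconi24}.

\begin{lemma}\label{lem:menu}
For every scale $\eps$ and $a\in\cG_\eps$ there is a list of at most $M/2$ pairs $(p,q)\in\cG_\eps$ with $p\le q$ such that, for all valuations,
\[
\gft_t(a)+\rev_t(a)\le 4\eps+2\sum_{a'\text{ in the list}}\rev_t(a').
\]
\end{lemma}

\section{A Primal-Dual Approach Driven by the Budget}\label{sec:pd}

Algorithm~\ref{alg:main} has the outer structure proposed by \citet{perturbed26}. When the budget is almost empty it calls a revenue maximizer, and otherwise it calls a primal learner for the Lagrangian $\gft_t+\lambda_t\rev_t$. We read the multiplier directly off the budget, in the spirit of drift-plus-penalty methods \citep{neely10}:
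\[
\lambda(B):=M\min\{1,(2-B/R)_+\}.
\]

\begin{algorithm}[h]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State $B_0\gets0$
\For{$t=1,\dots,T$}
\State $\lambda_t\gets\lambda(B_{t-1})$
\If{$B_{t-1}<1$} play one round of \textsf{Rev-Max}, which posts only pairs with $p\le q$
\Else{} play one round of \textsf{Primal} with multiplier $\lambda_t$
\EndIf
\State $B_t\gets B_{t-1}+r_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\cT_1$ and $\cT_2$ be the sets of rounds of \textsf{Rev-Max} and \textsf{Primal}. On $\cT_1$ we have $\lambda_t=M$ and $r_t\ge0$.

\begin{lemma}\label{lem:dual}
Whatever the traders do, $B_t\ge0$ for all $t$, and $\sum_{t=1}^T\lambda_tr_t\le3MR$.
\end{lemma}

\section{Primal Algorithm and the Manipulation Challenge}\label{sec:primal}

The two procedures are separate copies of one scheme. Each has a set $\cT$ of active rounds, a set $\cA$ of arms, a truthful reward function $f_t$ and a realized reward $Y_t$:
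\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lllll}
\toprule
& $\cT$ & $\cA$ & $f_t$ & $Y_t$\\
\midrule
\textsf{Rev-Max} & $\cT_1$ & $\{(p,q)\in\cG:p\le q\}$ & $\rev_t$ & $r_t$\\
\textsf{Primal} & $\cT_2$ & $\cG$ & $(\gft_t+\lambda_t\rev_t)/(M+3)$ & $(G_t+\lambda_tr_t)/(M+3)$\\
\bottomrule
\end{tabular}
\end{center}
Each maintains a distribution on its arms. We write $\pi_t$ for the distribution of the procedure active in round $t$, and $\ip{\pi_t}{g}:=\sum_a\pi_t(a)g(a)$. Let $\alpha:=1/(10K)$ and $\eta:=1/(80R)$.

\subsection{Sampling and Estimation}

Draw independently $(\hat p,\hat q)\sim\pi_t$, a uniform $U\in[0,1]$, and $X\in\Gamma$ with law $w/\Lambda$. With probability $\alpha$ each, \textsf{Primal} posts
\[
\text{a uniform arm of }\cA,\qquad \underbrace{(U,\hat q),\quad (U,X)}_{\text{seller probes}},\qquad \underbrace{(\hat p,U),\quad (X,U)}_{\text{buyer probes}} .
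\]
\textsf{Rev-Max} posts a uniform arm with probability $\alpha$ and never probes. With the remaining probability, which is at least $1/2$, both procedures post $(\hat p,\hat q)$. A round without a probe is \emph{direct}.

Let $\rho_t(a)\ge\pi_t(a)/2+\alpha/|\cA|$ be the probability of posting $a$ directly. The probabilities of a seller probe with buyer price $q$, and of a buyer probe with seller price $p$, are
\[
\rho^{\rm s}_t(q)=\alpha\Big(\sum_{p'}\pi_t(p',q)+\frac{w(q)}\Lambda\Big),\qquad
\rho^{\rm b}_t(p)=\alpha\Big(\sum_{q'}\pi_t(p,q')+\frac{w(p)}\Lambda\Big).
\]
For $a=(p,q)\in\cA$, \textsf{Rev-Max} uses the estimate $\hat f_t(a):=(q-p)Z_t\,\I(a_t=a)/\rho_t(a)$, and \textsf{Primal} uses
\[
\hat f_t(a):=\frac{Z_t}{M+3}\cdot
\begin{cases}
(1+\lambda_t)(q-p)/\rho_t(a)&\text{in a direct round with }a_t=a,\\
1/\rho^{\rm s}_t(q)&\text{in a seller probe with }q_t=q\text{ and }U\le p,\\
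1/\rho^{\rm b}_t(p)&\text{in a buyer probe with }p_t=p\text{ and }U\ge q,\\
0&\text{otherwise.}
\end{cases}
\]
Let $\tilde f_t:=\E_t\hat f_t$, which takes values in $[-1,1]$. For \textsf{Rev-Max}, $\tilde f_t(a)=(q-p)z_t(a)$. For \textsf{Primal},
\begin{equation}\label{eq:mean}
(M+3)\tilde f_t(p,q)=(1+\lambda_t)(q-p)z_t(p,q)+\int_0^pz_t(u,q)\,du+\int_q^1z_t(p,u)\,du .
\end{equation}
Replacing $z_t$ by $z_t^\circ$ turns $\tilde f_t$ into $f_t$, because the two integrals become $(p-s_t)z^\circ_t(a)$ and $(b_t-q)z_t^\circ(a)$. This decomposition, and the sharing of probes among arms, come from \citet{stronger26} and \citet{perturbed26}.

Finally, let $V_t(a):=1/\rho_t(a)+1/\rho_t^{\rm s}(q)+1/\rho_t^{\rm b}(p)$, keeping only the first term for \textsf{Rev-Max}.

\subsection{Allowances and Bonuses}

We protect three kinds of sets $S\subseteq\cA$, each with an \emph{allowance} $c_S\ge1$:
\begin{itemize}
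\item the \emph{row} of all arms with seller price $p\in\Gamma$, with $c_S:=30R\,w(p)$;
\item the \emph{column} of all arms with buyer price $q\in\Gamma$, with $c_S:=30R\,w(q)$;
\item the \emph{cell} $\{(p,q)\}$ of each arm, with $c_S:=30R\,w(p)w(q)$.
\end{itemize}
Sets of different kinds are treated as distinct, so each arm lies in three protected sets. In an active round $t$, the \emph{level} of $S$ is
\[
\min\big\{\lfloor\log_2(1/\pi_t(S))\rfloor,\ \lceil\log_2T\rceil\big\}.
\]
If this level is $i$, we set $\xi_{t,S}:=1$ when $t$ is one of the first $\lceil2^{i+1}c_S\rceil$ active rounds in which $S$ has level $i$, and $\xi_{t,S}:=0$ otherwise. The \emph{bonus} of an arm is $\xi_t(a):=2\sum_{S\ni a}\xi_{t,S}\in[0,6]$. The bonuses are cheap, and they cover every pattern of lies that fits in the allowance.

\begin{lemma}\label{lem:bonus}
On every run, $\sum_{t\in\cT}\ip{\pi_t}{\xi_t}=\tO(R)$. Moreover, for every protected set $S$ and all numbers $u_t\in[0,1]$,
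\[
\sum_{t\in\cT}\pi_t(S)u_t\le c_S\quad\Longrightarrow\quad\sum_{t\in\cT}u_t\le\sum_{t\in\cT}\xi_{t,S}.
\]
\end{lemma}

\subsection{The Update and Its Guarantee}

Each procedure runs the \textsf{EXP3.P} update of \citet{auer02} with the bonuses added:
\[
\pi_t(a)\ \propto\ \exp\Big(\eta\sum_{\tau\in\cT,\ \tau<t}\big(\hat f_\tau(a)+\eta V_\tau(a)+\xi_\tau(a)\big)\Big).
\]

\begin{lemma}\label{lem:ew}
With probability at least $1-2/T$, for all $a\in\cA$,
\[
\sum_{t\in\cT}\big(\tilde f_t(a)+\xi_t(a)-\ip{\pi_t}{\tilde f_t}\big)\le\tO(R).
\]
\end{lemma}

This lemma concerns the rewards as the traders present them. The next theorem concerns the true ones. Lies of size less than $\delta$ can occur only at prices close to a valuation, and we account for them through
\[
h^\delta_t(p,q):=\I(|s_t-p|<\delta)+\I(|b_t-q|<\delta),\qquad
H_\delta:=\max\Big\{\max_{a\in\cG}\sum_{t=1}^Th^\delta_t(a),\ \sum_{t=1}^T\ip{\pi_t}{h^\delta_t}\Big\}.
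\]
Note that $H_0=0$.

\begin{theorem}\label{thm:primal}
With probability $1-\cO(1/T)$, the following holds for every scale $\eps$ and $\delta\in\{0,\eps\}$ such that $N(\delta)\le R\eps^k$. For both procedures and every $a\in\cA\cap\cG_\eps$,
\[
\sum_{t\in\cT}\big(f_t(a)-Y_t\big)\le \cE:=\tO(\eps T)+3H_\delta .
\]
\end{theorem}

\section{Putting Everything Together}\label{sec:together}

We now prove Theorem~\ref{thm:upper}. The algorithm is GBB by Lemma~\ref{lem:dual}. Round $\eps$ up to the nearest scale. This preserves the hypotheses on the lies, and by \eqref{eq:K} it replaces $\eps T$ by at most $2(R+\eps T)$. So we may assume that $\eps$ is a scale. Let $\delta=\eps$ in case (i) and $\delta=0$ in case (ii). Work on the event of Theorem~\ref{thm:primal}, and fix any $a\in\cG_\eps$.

On $\cT_1$ we have $p_t\le q_t$, so $b_t-s_t\ge(b_t-q_t)+(p_t-s_t)$. Hence $-G_t$ is at most the total size of the lies in round $t$, and
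\[
\sum_{t\in\cT_1}G_t\ge-2\delta T-N(\delta)\ge-3\eps T.
\]
Apply Theorem~\ref{thm:primal} to each pair in the list of Lemma~\ref{lem:menu}. Since $r_t\ge0$ and $\lambda_t=M$ on $\cT_1$,
\[
\sum_{t\in\cT_1}\big(\gft_t(a)+\rev_t(a)\big)\le4\eps T+M\Big(\sum_{t\in\cT_1}r_t+\cE\Big)\le\sum_{t\in\cT_1}(G_t+\lambda_tr_t)+7\eps T+M\cE .
\]
On $\cT_2$, the same theorem gives
\[
\sum_{t\in\cT_2}\big(\gft_t(a)+\lambda_t\rev_t(a)\big)\le\sum_{t\in\cT_2}(G_t+\lambda_tr_t)+(M+3)\cE.
\]
Let $\gamma_t:=1$ on $\cT_1$ and $\gamma_t:=\lambda_t$ on $\cT_2$. Then $\gamma_t\in[0,M]$ is determined before round $t$. Adding the two bounds and using Lemma~\ref{lem:dual}, we obtain
\begin{equation}\label{eq:master}
\sum_{t=1}^TG_t\ge\sum_{t=1}^T\big(\gft_t(a)+\gamma_t\rev_t(a)\big)-\tO(\eps T)-\cO(MH_\delta)\qquad\forall a\in\cG_\eps .
\end{equation}
For $a\in[0,1]^2$, let $\bar a\in\cG_\eps$ be obtained by rounding the seller price up and the buyer price down.

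\paragraph{Distributional Benchmark}
Given the earlier rounds, $\pi_t$ and $\gamma_t$ are fixed and the valuations have law $\cL_t$. The conditional means of $h^\eps_t(a)$ and $\ip{\pi_t}{h^\eps_t}$ are therefore at most $4\eps/\sigma+2\|\cL_t-\cP\|_{\rm TV}$. By the Azuma--Hoeffding inequality and a union bound, with probability $1-\cO(1/T)$, all scales $\eps$ and all $a\in\cG$ satisfy
\begin{align*}
H_\eps&\le4\eps T/\sigma+2C+\tO(\sqrt T),\\
\sum_t\big(\gft_t(a)+\gamma_t\rev_t(a)\big)&\ge\sum_t\big(\gft_\cP(a)+\gamma_t\rev_\cP(a)\big)-2(M+1)C-\tO(\sqrt T).
\end{align*}
For any $a\in[0,1]^2$, the sets of valuations that trade at $a$ and at $\bar a$ differ by area at most $2\eps$. Rounding thus changes $\gft_\cP$ and $\rev_\cP$ by $\cO(\eps/\sigma)$. Applying \eqref{eq:master} to $\bar a$ yields
\[
\sum_tG_t\ge T\,\gft_\cP(a)+\Big(\sum_t\gamma_t\Big)\rev_\cP(a)-\tO(\eps T/\sigma)-\cO(MC)\qquad\forall a\in[0,1]^2 .
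\]
Average this over any $\pi$ that is feasible for $\optD$. Feasibility gives $\E_\pi\rev_\cP\ge-2C/T$, and $T\,\E_\pi\gft_\cP$ is within $2C$ of the objective value of $\pi$. Since $0\le\sum_t\gamma_t\le MT$ and $M=\cO(\log T)$, part (i) follows.

\paragraph{Fixed-Price Benchmark}
Let $a=(x,x)$. Every truthful trade at $a$ also occurs at $\bar a$, and every truthful trade at $\bar a$ has $b_t-s_t\ge-\eps$. Hence $\gft_t(\bar a)\ge\gft_t(a)-\eps$, and also $\rev_t(\bar a)\ge-\eps$. As $H_0=0$, applying \eqref{eq:master} to $\bar a$ proves part (ii). \qed

\section{Matching Lower Bounds}\label{sec:lower}

We build a base market in which many fixed prices are equally good and subsidies do not help. We then improve one of these prices and let the buyer conceal the improvement.

\paragraph{The Base Market}
Fix $k$ and $\eps\le\eps_0:=10^{-6}$. Let $\Delta:=\eps$ if $k=1$ and $\Delta:=0$ if $k=2$. The market $\cP_0$ is supported on the strip $\{(s,b)\in[0,1]^2:0\le b-s\le1/4\}$. Its density there is $\kappa$ for $b<1/2$ and $(1-\Delta)\kappa$ for $b\ge1/2$. The strip has area $7/32$, so $32/7\le\kappa\le5$. Put $v:=\kappa/192\ge1/42$ and $L_0:=\gft_{\cP_0}+\rev_{\cP_0}$.

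\begin{lemma}\label{lem:base}
We have $\gft_{\cP_0}(\frac14,\frac14)=v$, and $\gft_{\cP_0}(x,x)=(1-\Delta)v$ for $x\in[\frac12,\frac34]$. For all $(p,q)\in[0,1]^2$,
\[
L_0(p,q)\le v\,\big(1-\Delta\,\I(q\ge1/2)\big)\big(1-16(q-p)^2\big)_+ .
\]
\end{lemma}

\paragraph{The Alternative Markets}
Choose $m\ge1/(16\eps)$ disjoint windows $I_x=[x-\eps,x+\eps)$ in $[\frac12,\frac34]$, indexed by their centers. The \emph{revealing set} of $x$ is
\[
S_x:=[0,1]\times I_x\ \text{ if }k=1,\qquad S_x:=\big[x-\tfrac3{16},x-\tfrac1{16}\big)\times I_x\ \text{ if }k=2.
\]
On $S_x$ we have $q\ge1/2$, and for $k=2$ also $q-p\ge1/32$. By Lemma~\ref{lem:base},
\begin{equation}\label{eq:gap}
L_0\le v\ \text{ everywhere},\qquad v-L_0\ge v\,\eps^{2-k}/64\ \text{ on each }S_x .
\end{equation}

\begin{lemma}\label{lem:alt}
For each center $x$ there are a $\frac1{10}$-smooth market $\cP_x$ and a randomized answer rule for the buyer, called the \emph{disguise}, that uses only the buyer's valuation and the $k$ visible prices. With a truthful seller, they have the following properties.
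\begin{enumerate}
\item[(a)] $\gft_{\cP_x}(x,x)\ge v(1+3\eps/4)$.
\item[(b)] Under the disguise, every price pair trades with the same probability as in the truthful market $\cP_0$.
\item[(c)] The disguise lies only at pairs in $S_x$, and there with probability at most $3\eps$. Each lie is a rejection of size at most $2\eps$.
\item[(d)] Whether the buyer is truthful or disguised, the mean of $G_t+r_t$ at prices $(p,q)$ is at most $v+6\eps^2+12\eps\,\I(q\in I_x)$.
\end{enumerate}
\end{lemma}

For $k=1$ we raise the valuations of the buyers in $I_x$, which creates a bump in demand as in \citet{kl03}. For $k=2$ we raise them when the seller's valuation is low and lower them when it is higher, so that the change is invisible at nearly equal prices. Four-block perturbations of this kind go back to \citet{cesa24}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\E_0$ refer to the truthful market $\cP_0$. Let $n_x$ count the rounds with $a_t\in S_x$, and let $n'_x$ count those with $q_t\in I_x$. The hypothesis, GBB and \eqref{eq:gap} give
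\[
R\ge Tv-\E_0\sum_t(G_t+r_t)=\E_0\sum_t\big(v-L_0(a_t)\big)\ge\frac{v\,\eps^{2-k}}{64}\sum_x\E_0n_x .
\]
Also $\sum_xn_x'\le T$. For each of the two counts, at most a third of the centers have an expectation above three times the average. So some center $x$ satisfies
\begin{equation}\label{eq:few}
\E_0n_x=\cO(R\eps^{k-1}),\qquad \E_0n'_x\le48\eps T .
\end{equation}

Suppose first that the buyer in $\cP_x$ is always disguised. By (b), the sequence of prices and outcomes has the same law as under $\E_0$. By (c), the expected number of lies is then at most $3\eps\,\E_0n_x=\cO(R\eps^k)$. Let $\theta:=1/2000$. By Markov's inequality, for a large absolute constant $A$, this run has more than $AR\eps^k$ lies with probability at most $\theta$.

The buyer of the theorem uses the disguise until $\lfloor AR\eps^k\rfloor$ lies have been told, and is truthful afterwards. With the same randomness, the two runs coincide unless the first one exceeds $AR\eps^k$ lies. In the second run we therefore have
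\begin{equation}\label{eq:visits}
\E n'_x\le(48\eps+\theta)T .
\end{equation}
Whether the disguise is in use is decided before each round, so (d) applies in every round. By GBB, (a) and (d), the pseudo-regret is at least
\begin{equation}\label{eq:final}
Tv\Big(1+\frac{3\eps}4\Big)-\E\sum_t(G_t+r_t)\ge\eps T\Big(\frac{3v}4-6\eps-12(48\eps+\theta)\Big)\ge\frac{\eps T}{100}.
\end{equation}

It remains to show $R=\Omega(T^{3/4})$. Take $k=2$ and let the buyer in $\cP_x$ be truthful. By \eqref{eq:diff} in Appendix~\ref{app:lower}, the trade probabilities in $\cP_0$ and $\cP_x$ agree outside $S_x$ and differ by at most $\eps$ on $S_x$. On $S_x$ we have $0\le q-p\le7/32$, and the trade probability in $\cP_0$ is $\frac\kappa2(\frac14-(q-p))^2\in[\frac1{500},\frac16]$. By the chain rule and \eqref{eq:few}, the KL divergence between the two laws of prices and outcomes is $\cO(\eps^2\E_0n_x)=\cO(R\eps^3)$. Take $\eps=cR^{-1/3}$ for a small absolute constant $c\le\eps_0$. Pinsker's inequality gives \eqref{eq:visits} again, and hence \eqref{eq:final}. This market is truthful, so $R\ge cR^{-1/3}T/100$.
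\end{proof}

\appendix

\section{Additional Related Works}\label{app:related}

Estimating GFT from one bit by randomizing one of the prices is due to \citet{azar24}. \citet{ma26} show that the optimal competitive ratio against the distributional benchmark is $2$ for adversarial valuations, so some restriction such as a bound on $C$ is needed for that benchmark. \citet{brustle26} study posted prices for profit. All these works assume truthful answers.

Corruptions in stochastic bandits were introduced by \citet{lykouris18}. \citet{bogunovic21} study adversaries that see the action in linear bandits, and \citet{liu24} compare the two kinds of adversary. We follow the latter in describing an adversary that sees the action by a plan fixed beforehand. Private prices lie between the two kinds, since each trader sees one coordinate of the action.

Corrupted purchase decisions have been studied in one-sided pricing when the valuation is a fixed number or a fixed linear function of a context \citep{krishnamurthy20,kalupahana26,cs26}. There the regret is linear in the number of corruptions, up to logarithmic and dimension factors. With random valuations, a liar needs to change only a small fraction of the answers at a price, which is one source of our polynomial losses. \citet{amin13} study a buyer who lies in order to obtain lower prices later, and they limit such behavior through discounting.

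\section{Omitted Proofs From Sections~\ref{sec:grid} and~\ref{sec:pd}}

\begin{proof}[Proof of Lemma~\ref{lem:menu}]
Let $a=(p,q)$ and drop the index $t$. We first show that
\begin{equation}\label{eq:two}
\gft(p,q)+\rev(p,q)\le\gft(p,p)+\gft(q,q).
\end{equation}
Both terms on the right are nonnegative, so we may assume $s\le p$ and $b\ge q$. The left side is then $(b-s)+(q-p)$. If $p\le q$, both fixed prices trade and $q-p\le b-s$. Now let $p>q$, so that the left side is less than $b-s$. If $b\ge p$ or $s\le q$, one of the two fixed prices trades. Otherwise $b-s<p-q$ and the left side is negative. This proves \eqref{eq:two}.

For $x\in\{p,q\}$, put in the list all pairs $(x,x+2^i\eps)$ and $(x-2^i\eps,x)$, with integer $i\ge0$, that lie in $[0,1]^2$. Keep repetitions, also when $p=q$. This gives at most $4(J+1)=M/2$ pairs, all with nonnegative revenue.

Suppose that $s\le x\le b$. Either $b-x<\eps$, or $2^i\eps\le b-x<2^{i+1}\eps$ for some $i\ge0$. In the second case $(x,x+2^i\eps)$ trades and earns more than $(b-x)/2$. The same argument applies to $x-s$. So $\gft(x,x)$ is at most $2\eps$ plus twice the total revenue of the pairs listed for $x$. Combine this with \eqref{eq:two}.
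\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We always have $r_t\ge-1$, and $r_t\ge0$ when $B_{t-1}<1$. Hence $B_t\ge0$ by induction. Let $\Phi(B):=\int_0^B\lambda(u)\,du\le2MR$. Since $\lambda$ is $(M/R)$-Lipschitz and $|r_t|\le1$,
\[
\lambda_tr_t\le\Phi(B_t)-\Phi(B_{t-1})+\frac M{2R}.
\]
Sum over $t$ and use $T\le R^2$.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:primal}}

Unless a range is shown, sums over $t$ in this section run over the active rounds $\cT$. Whether a round is active is determined before that round.

\begin{proof}[Proof of Lemma~\ref{lem:bonus}]
At level $i$ we have $\pi_t(S)\le2^{-i}$. The rounds at this level therefore contribute at most $2^{-i}\lceil2^{i+1}c_S\rceil\le3c_S$ to $\sum_t\pi_t(S)\xi_{t,S}$. The allowances sum to at most $30R(2\Lambda+\Lambda^2)$. Hence
\[
\sum_t\ip{\pi_t}{\xi_t}=2\sum_S\sum_t\pi_t(S)\xi_{t,S}\le180R\,(2\Lambda+\Lambda^2)\big(\lceil\log_2T\rceil+1\big)=\tO(R).
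\]
We prove the implication level by level. At level $\lceil\log_2T\rceil$, every round has $\xi_{t,S}=1$. At any other level $i$ we have $\pi_t(S)>2^{-i-1}$. If there are $n$ rounds at this level, their $u_t$ sum to at most $\min\{n,2^{i+1}c_S\}$, while their $\xi_{t,S}$ sum to $\min\{n,\lceil2^{i+1}c_S\rceil\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ew}]
By construction, $|\hat f_t(a)|\le V_t(a)$ and $\E_t\hat f_t(a)^2\le V_t(a)$. Using $|\Gamma|\le2K$, $w\ge1/K$ and $\Lambda\le2K$, we get
\[
V_t(a)\le\frac{4K^2}\alpha+\frac{2\Lambda K}\alpha\le80K^3\le\frac1\eta,\qquad
\ip{\pi_t}{V_t}\le2|\cA|+\frac{2|\Gamma|}\alpha\le48K^2 .
\]
Since $e^y\le1+y+y^2$ for $|y|\le1$,
\begin{equation}\label{eq:mgf}
\E_t\exp\big(\pm\eta\hat f_t(a)\big)\le\exp\big(\pm\eta\tilde f_t(a)+\eta^2V_t(a)\big).
\end{equation}
Let $\hat y_t:=\eta(\hat f_t+\eta V_t+\xi_t)$ and $y_t:=\eta(\tilde f_t+2\eta V_t+\xi_t)$, so that $|y_t|\le9\eta\le1$. By \eqref{eq:mgf},
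\[
\E_t\ip{\pi_t}{e^{\hat y_t}}\le\ip{\pi_t}{e^{y_t}}\le\exp\big(\ip{\pi_t}{y_t}+81\eta^2\big).
\]
The update rule gives $\prod_t\ip{\pi_t}{e^{\hat y_t}}=|\cA|^{-1}\sum_a\exp(\sum_t\hat y_t(a))$. This product, divided by $\exp\sum_t(\ip{\pi_t}{y_t}+81\eta^2)$, has mean at most $1$. By Markov's inequality, with probability at least $1-1/T$,
\[
\sum_t\hat y_t(a)\le\sum_t\ip{\pi_t}{y_t}+81\eta^2T+\ln(|\cA|T)\qquad\forall a\in\cA .
\]
By \eqref{eq:mgf} with the minus sign, $\exp\big(\eta\sum_t(\tilde f_t-\hat f_t-\eta V_t)(a)\big)$ also has mean at most $1$. So, with probability at least $1-1/T$,
\[
\eta\sum_t\big(\tilde f_t(a)+\xi_t(a)\big)\le\sum_t\hat y_t(a)+\ln(|\cA|T)\qquad\forall a\in\cA.
\]
On both events, the sum in the statement is at most
\[
\sum_t\ip{\pi_t}{\xi_t}+\eta T(96K^2+81)+\frac{2\ln(|\cA|T)}{\eta}.
\]
This is $\tO(R)$ by Lemma~\ref{lem:bonus} and because $K^2T/R\le2K^3\le2R$.
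\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:primal}]
Fix $\delta$ and write $h_t$ for $h^\delta_t$. For $a\in[0,1]^2$, let $e^{\rm s}_t(a)$ and $e^{\rm b}_t(a)$ indicate that the seller, respectively the buyer, would tell a lie of size at least $\delta$ if $a$ were posted. Put
\[
e_t:=e^{\rm s}_t+e^{\rm b}_t,\qquad \bar e_t:=\min\{1,e_t\},\qquad \mu_t:=\E_te_t(a_t).
\]

\paragraph{Step 1: Expected lies.}
For $u\in[0,2]$ we have $\exp(-u/2)\le1-0.3u$. Hence $\exp\big(0.3\sum_{t=1}^T\mu_t-N(\delta)/2\big)$ has mean at most $1$. With probability at least $1-T^{-2}$ it is at most $T^2$, which gives $\sum_{t=1}^T\mu_t\le2N(\delta)+7\ln T$. We take a union bound over the $J+2$ values of $\delta$.

We also assume, for both procedures, the event of Lemma~\ref{lem:ew} and the Azuma--Hoeffding bound $\sum_t(\E_tY_t-Y_t)\le\tO(\sqrt T)$. All these events hold together with probability $1-\cO(1/T)$, and the rest of the proof is deterministic.

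Let $\eps$ and $\delta$ be as in the statement. Since $R\eps^k\ge R/K^2\ge T^{1/4}$ and $7\ln T\le11T^{1/4}$,
\begin{equation}\label{eq:mu}
\sum_{t=1}^T\mu_t\le13R\eps^k .
\end{equation}

\paragraph{Step 2: The bias.}
For \textsf{Primal}, let $\iota_t(p,q):=\int_0^1e_t(u,q)\,du+\int_0^1e_t(p,u)\,du$. For \textsf{Rev-Max}, let $\iota_t:=0$. An outcome can change only if somebody lies, so $|z_t-z^\circ_t|\le\bar e_t+h_t$. Moreover,
\[
\int_0^1h_t(u,q)\,du+\int_0^1h_t(p,u)\,du\le h_t(p,q)+4\delta.
\]
By \eqref{eq:mean} and its analogue for \textsf{Rev-Max}, on all arms,
\begin{equation}\label{eq:bias}
|\tilde f_t-f_t|\le\bar e_t+\iota_t+h_t+4\delta .
\end{equation}
Fix $a=(p,q)\in\cA\cap\cG_\eps$, so that $w(p),w(q)\ge\eps$. The sampling scheme gives
\begin{equation}\label{eq:charge}
\ip{\pi_t}{e_t}\le2\mu_t,\qquad\ip{\pi_t}{\iota_t}\le\frac{\mu_t}\alpha,\qquad\iota_t(a)\le\frac{\Lambda\mu_t}{\alpha\eps}.
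\end{equation}
The first bound comes from posting $(\hat p,\hat q)$, the second from the probes $(U,\hat q)$ and $(\hat p,U)$, and the third from the probes $(U,X)$ and $(X,U)$. As $R/\alpha=10KR\le10T$, the first two bounds and \eqref{eq:mu} imply
\begin{equation}\label{eq:own}
\sum_t\ip{\pi_t}{e_t+\iota_t}=\cO(\eps T).
\end{equation}

\paragraph{Step 3: The learner earns about what it estimates.}
When an arm $a'$ is posted, $|Y_t-f_t(a')|\le e_t(a')+h_t(a')$. Also $|Y_t|\le1$, and the pair $(\hat p,\hat q)$ is replaced, independently of its value, with probability at most $5\alpha$. Therefore $\E_tY_t\ge\ip{\pi_t}{f_t-e_t-h_t}-10\alpha$. Using \eqref{eq:bias}, \eqref{eq:own} and $10\alpha=1/K\le\eps$, we obtain
\begin{equation}\label{eq:learner}
\sum_t\big(\ip{\pi_t}{\tilde f_t}-Y_t\big)\le\tO(\eps T)+2H_\delta .
\end{equation}

\paragraph{Step 4: The comparator cannot be hidden.}
We claim that
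\begin{equation}\label{eq:claim}
\sum_t\big(\bar e_t(a)+\iota_t(a)\big)\le\sum_t\xi_t(a)+\tO(\eps T).
\end{equation}

\emph{Public prices.} Let $S$ be the cell of $a$. By \eqref{eq:mu} and \eqref{eq:charge}, $\sum_t\pi_t(S)\bar e_t(a)\le26R\eps^2\le c_S$. Lemma~\ref{lem:bonus} gives $\sum_t\bar e_t(a)\le\sum_t\xi_t(a)$. The third bound in \eqref{eq:charge} gives $\sum_t\iota_t(a)\le13\Lambda R\eps/\alpha=\tO(\eps T)$.

\emph{Private prices.} Let $S$ be the row of $a$. The function $e^{\rm s}_t$ is constant on $S$, so
\[
\sum_t\pi_t(S)e^{\rm s}_t(a)\le\sum_t\ip{\pi_t}{e_t}\le26R\eps\le c_S .
\]
The same holds for $e^{\rm b}_t$ and the column of $a$. Lemma~\ref{lem:bonus} gives $2\sum_te_t(a)\le\sum_t\xi_t(a)$. For \textsf{Primal}, viewing $e^{\rm s}_t$ and $e^{\rm b}_t$ as functions of one price, every arm $a'$ satisfies
\[
\iota_t(a')=e_t(a')+\int_0^1\big(e_t^{\rm s}(u)+e_t^{\rm b}(u)\big)\,du .
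\]
The integral does not depend on $a'$, so it is at most $\ip{\pi_t}{\iota_t}$. Thus $\bar e_t(a)+\iota_t(a)\le2e_t(a)+\ip{\pi_t}{\iota_t}$, which also holds trivially for \textsf{Rev-Max}. The claim follows from \eqref{eq:own}.

\paragraph{Conclusion.}
By \eqref{eq:bias} and \eqref{eq:claim},
\[
\sum_t\big(f_t(a)-\tilde f_t(a)-\xi_t(a)\big)\le\tO(\eps T)+H_\delta.
\]
Add this inequality, Lemma~\ref{lem:ew} and \eqref{eq:learner}, and recall that $R\le\eps T$.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Use the coordinates $s$ and $y=b-s\in[0,1/4]$, and let $d:=q-p$. For fixed $y$, trade requires $q-y\le s\le p$, an interval of length $(y-d)_+$. Each such trade contributes $y+d$ to $L_0$. On the trading set the density is at most $\kappa_q:=\kappa(1-\Delta\,\I(q\ge1/2))$. Hence
\[
L_0(p,q)\le\kappa_q\int_0^{1/4}(y+d)_+(y-d)_+\,dy=\kappa_q\int_0^{1/4}(y^2-d^2)_+\,dy\le\kappa_q(1-16d^2)_+\int_0^{1/4}y^2\,dy .
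\]
The last integral is $1/192$, which proves the inequality. For $p=q\in\{\frac14\}\cup[\frac12,\frac34]$, the trading triangle lies in the unit square and has density $\kappa_q$ almost everywhere. All steps are then equalities, and the revenue is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alt}]
In both constructions, $(s,b^0)\sim\cP_0$ and $(s,b)\sim\cP_x$ can be coupled so that $b=b^0$ unless both lie in $I_x$. The disguise will lie only by rejecting, and only when $(p,q)\in S_x$ and $b\in I_x$. The event $b\in I_x$ has probability at most $2\eps\kappa/4\le3\eps$, which gives (c).

These facts also give (d). Compare $G_t+r_t$ with its value for truthful traders with valuations $(s,b^0)$, whose mean is $L_0(p,q)\le v$. The two values are equal unless $b\in I_x$, and they always differ by at most $4$. If $q\notin I_x$, the outcomes are the same, so the values differ by at most $2\eps$.

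It remains to give the constructions and to check (a) and (b).

\paragraph{Private prices.}
Let $b:=(b^0+x+\eps)/2$ if $b^0\in I_x$, and $b:=b^0$ otherwise. This map is injective, sends $I_x$ onto $[x,x+\eps)$, and satisfies $b\ge b^0$. The law $\cP_x$ of $(s,b)$ has density at most $2\kappa\le10$.

The disguised buyer recovers $b^0$ from $b$ and accepts if and only if $b^0\ge q$. This gives (b). A lie requires $b^0<q\le b$, so it is a rejection with $q,b\in I_x$.

In $\cP_x$, the pair $(x,x)$ keeps all the trades it makes in $\cP_0$, with no smaller GFT. It also gains all those with $b^0\in[x-\eps,x)$. Therefore
\[
\gft_{\cP_x}(x,x)\ge(1-\eps)\Big(v+\kappa\eps\int_0^{1/4}y\,dy\Big)=v(1-\eps)(1+6\eps)\ge v(1+3\eps/4).
\]

\paragraph{Public prices.}
Define
\[
\varphi:=\I_{[x-\frac3{16},\,x-\frac2{16})}-\I_{[x-\frac2{16},\,x-\frac1{16})},\qquad
\omega:=\I_{[x,\,x+\eps)}-\I_{[x-\eps,\,x)} ,
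\]
and obtain $\cP_x$ by adding $\kappa\,\varphi(s)\omega(b)$ to the density of $\cP_0$. The added term is supported inside the strip, where the density is $\kappa$, and its integral over $b\in I_x$ vanishes for every $s$. So $\cP_x$ is a distribution with density at most $2\kappa\le10$, and the required coupling exists. Property (a) holds because
\[
\gft_{\cP_x}(x,x)-v=\kappa\int_x^{x+\eps}\!\!\int_0^x(b-s)\varphi(s)\,ds\,db=\frac{\kappa\eps}{256}=\frac{3v\eps}4 .
\]
The truthful trade probabilities differ by
\begin{equation}\label{eq:diff}
\cP_x(s\le p,\,b\ge q)-\cP_0(s\le p,\,b\ge q)=\kappa\Big(\tfrac1{16}-\big|p-x+\tfrac18\big|\Big)_+\big(\eps-|q-x|\big)_+ ,
\end{equation}
which lies in $[0,\eps]$ and vanishes outside $S_x$.

Outside $S_x$ the disguised buyer is truthful. For $(p,q)\in S_x$, let $D:=\{s\le p,\ q\le b<x+\eps\}$. The two markets agree on $\{b\ge x+\eps\}$, so \eqref{eq:diff} shows that $\cP_x(D)\ge\cP_0(D)>0$. A buyer with $q\le b<x+\eps$ accepts with probability $\cP_0(D)/\cP_x(D)$, and every other buyer is truthful. Trade then has probability
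\[
\cP_0(s\le p,\ b\ge x+\eps)+\cP_0(D)=\cP_0(s\le p,\ b\ge q),
\]
which is (b).
\end{proof}

\section{Proof of Corollary~\ref{cor}}

The regret is always at most $2T$, so the bounds of Theorem~\ref{thm:upper} also hold in expectation when their hypotheses hold almost surely. In an i.i.d.\ market, $\E\,\optF\le\optD+\tO(\sqrt T/\sigma)$. Indeed, for $x$ in an interval $[j/T,(j+1)/T]$, the variable $\gft_t(x,x)$ is at most $(b_t-s_t)_+\I(s_t\le(j+1)/T,\ b_t\ge j/T)$. The mean of the latter is at most $\optD/T+2/(\sigma T)$, and Hoeffding's inequality with a union bound over $j$ gives the claim. It therefore suffices to prove the upper bounds against $\optD$.

\paragraph{Upper bounds.}
If $W>R$, the bound in (i) is trivial. If $0<W\le R$, take $\eps:=(W/R)^{1/(k+\beta)}$. Then $N(\eps)\le W/\eps^\beta=R\eps^k$, and Theorem~\ref{thm:upper}(i) applies. If $W=0$, take $\eps:=1/T$. For (ii), choose
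\[
R:=\max\big\{T^{3/4},\ T(W/T)^{1/(k+\beta+1)}\big\},
\]
which satisfies $T(W/R)^{1/(k+\beta)}\le R$. For $\beta=0$ and arbitrary valuations, use Theorem~\ref{thm:upper}(ii) in the same way.

\paragraph{Lower bounds.}
Let $W>0$ and apply Theorem~\ref{thm:lower} with
\[
\eps:=\min\big\{\eps_0,\ (W/(2AR))^{1/(k+\beta)}\big\}.
\]
Then $W_\beta\le AR\eps^k(2\eps)^\beta\le W$, and the regret is $\Omega\big(T\min\{1,(W/R)^{1/(k+\beta)}\}\big)$. This proves (i).

For (ii), let $R\ge1$ bound the regret of an algorithm over all instances with budget $W$. These include the truthful ones. Hence $R=\Omega(T^{3/4})$ and $R=\Omega\big(T\min\{1,(W/R)^{1/(k+\beta)}\}\big)$. Since $W\le T$, solving for $R$ gives $R=\Omega\big(T(W/T)^{1/(k+\beta+1)}\big)$. \qed

\end{document}
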